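# Robustness of the Accuracy Metric under Label Noise: A One-Line Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ye, Chen, Zhao and Heng proved that accuracy is robust to diagonally dominant class-conditional label noise. A perfect classifier maximizes the noisy accuracy, and any classifier close to that maximum is close to perfect, at an explicit linear rate. We obtain the whole theorem, with the same constant, by averaging one inequality between entries of the transition matrix. The proof uses each assumption once. It needs no lemma, confusion matrix, class posterior or Bayes classifier. The underlying technique is the classical margin argument, applied conditionally on the feature *and* its clean label. The resulting inequality holds even when no perfect classifier exists.

## 1 Introduction

When labels are noisy, the accuracy we can measure differs from the accuracy we care about. The main theorem of Chen et al. (2021, Theorem 1) links the two. Suppose that the noise depends only on the true class, that the true class is always the single most likely label, and that some available classifier is perfect. Then *maximizing noisy accuracy also maximizes clean accuracy*. Their conclusions about training and validation come from combining this theorem with the standard VC and Hoeffding bounds.

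In this paper we give a shorter proof. Let $T$ be the transition matrix, $\varepsilon$ the noise rate, and $\gamma$ the least amount by which a diagonal entry of $T$ exceeds another entry in its row. For every classifier $h$,

$$
\Pr[h(X)=\tilde Y]+\gamma\Pr[h(X)\ne Y]
=\mathbb E\big[T_{Y,h(X)}+\gamma\,\mathbf 1(h(X)\ne Y)\big]
\le \mathbb E[T_{Y,Y}]=1-\varepsilon. \tag{1}
$$

In words, *each unit of clean error costs at least $\gamma$ units of noisy accuracy*. The maximum, the maximizers and the convergence rate can all be read off this line.

The earlier proofs are already elementary, and we claim no new technique. Our contribution is to remove their intermediate steps, which Section 3 identifies.

## 2 Backgrounds

Let $X$ be a feature in a measurable space $\mathcal X$. Its clean label $Y$ and noisy label $\tilde Y$ take values in $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. We write $D$ for the law of $(X,Y)$ and $\tilde D$ for the law of $(X,\tilde Y)$. The transition matrix and the noise rate are

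$$
T_{i,j}=\Pr[\tilde Y=j\mid Y=i],\qquad
\varepsilon=1-\sum_i\Pr[Y=i]\,T_{i,i}=1-\mathbb E[T_{Y,Y}].
$$

The noise is class-conditional in the following sense.

**Assumption 1.** Given $Y$, the noisy label is independent of $X$. That is, $\Pr[\tilde Y=j\mid X,Y]=T_{Y,j}$ almost surely for every $j$.

A classifier is a measurable map $h:\mathcal X\to\mathcal Y$, and $\mathcal H$ is an arbitrary set of classifiers. The clean and noisy accuracies of $h$ are

$$
A_D(h)=\Pr[h(X)=Y],\qquad A_{\tilde D}(h)=\Pr[h(X)=\tilde Y].
$$

## 3 Related works

For robust losses, Ghosh, Kumar and Sastry (2017, Theorem 3) proved noise tolerance under diagonal dominance and zero clean risk. Their result covers a family of bounded symmetric losses that includes the 0–1 loss. It therefore already identifies the exact maximizers of noisy accuracy, although it states no rate.

For the quantitative theorem, Chen et al. (2021) begin with a conditional independence lemma and expand the noisy accuracy in terms of the confusion matrix of $h$. They bound this double sum to find the maximum. They then use the row sums of the confusion matrix to rewrite the gap as an off-diagonal sum, bound that sum, and convert it back into clean error. Diakonikolas et al. (2025, Lemma B.1) reach the same off-diagonal identity by splitting the feature space into $K^2$ cells and eliminating the diagonal ones. In (1) the two estimates become one, and no sum has to be rearranged.

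For the technique, the closest work is the classical margin argument. It goes back to Angluin and Laird (1988) for constant binary noise and is standard under the margin condition of Massart and Nédélec (2006). Diakonikolas et al. (2020, Fact A.1) give a short binary version. Zhu et al. (2024, Lemma 1 and Theorem 4) develop a general multi-class form, which allows instance-dependent noise and implies the theorem considered here. Specialized to our setting, the margin argument has four steps:

1. Use the perfect classifier $h^\star$ to compute the posterior of $\tilde Y$ given $X$.
2. Deduce that $h^\star$ is the noisy Bayes classifier, with margin at least $\gamma$.
3. Average the margin to bound the noisy excess risk below by $\gamma\Pr[h(X)\ne h^\star(X)]$.
4. Identify disagreement with $h^\star$ as clean error.

We borrow the averaging in step 3. Conditioning on $(X,Y)$ and comparing $h(X)$ directly with $Y$ makes the other steps unnecessary. When $h^\star$ exists, the two conditionings carry the same information, so our proof is a streamlined form of this argument. The omitted steps are not being used tacitly, however: Section 4.1 gives an example where the clean and noisy Bayes classifiers differ and (1) still holds.

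For model selection, Toner and Storkey (2024, Fact 5 and Theorem C.3) bound the clean risk lost by choosing a model according to its noisy risk. Corollary 1 below is a bound of the same kind.

## 4 Main results

**Definition 1.** A classifier $h^\star$ is *globally optimal* if $h^\star(X)=Y$ almost surely.

### 4.1 Robustness of accuracy

**Assumption 2.** The matrix $T$ is diagonally dominant, meaning that $T_{i,i}>T_{i,j}$ whenever $j\ne i$. Equivalently,

$$
\gamma:=\min_{i\ne j}\,(T_{i,i}-T_{i,j})>0.
$$

The following statement is Theorem 1 of Chen et al. (2021), together with the rate from their appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal H$ contain a globally optimal classifier $h^\star$.*

*(i) The largest noisy accuracy is*

$$
\max_{g\in\mathcal H}A_{\tilde D}(g)=A_{\tilde D}(h^\star)=1-\varepsilon.
$$

*(ii) Every classifier $h$ satisfies*

$$
0\le 1-A_D(h)\le\frac1\gamma\Big(\max_{g\in\mathcal H}A_{\tilde D}(g)-A_{\tilde D}(h)\Big). \tag{2}
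$$

*In particular, every maximizer of $A_{\tilde D}$ is globally optimal, and $A_D(h_n)\to1$ whenever $A_{\tilde D}(h_n)$ tends to the maximum.*

Appendix A contains the complete proof. It uses $h^\star$ only at the end, to show that the value $1-\varepsilon$ is attained. Inequality (1) itself holds for every clean distribution.

For example, let $X$ be constant, let $\Pr[Y=1]=0.6$, and let $T$ have rows $(0.6,0.4)$ and $(0,1)$. The most likely clean label is $1$, but the most likely noisy label is $2$, so the two Bayes classifiers disagree. For $h\equiv2$, inequality (1) reads $0.64+0.2\cdot0.6\le0.76$, which holds with equality.

The derivation of (1) has one step for each assumption. The next result records that both assumptions are needed and that the short proof loses nothing in the constant. The necessity of diagonal dominance also appears in Zhu et al. (2024, Theorem 4).

**Proposition 1.** *For every $T$ satisfying Assumption 2, the constant $1/\gamma$ in (2) is the best possible. If either assumption is removed, a maximizer of $A_{\tilde D}$ over $\mathcal H$ need not be globally optimal, even when $h^\star\in\mathcal H$.*

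### 4.2 Training and validation with noisy labels

Since (1) does not involve $h^\star$, it applies directly to a choice among imperfect models. Put $\Gamma=\max_{i\ne j}(T_{i,i}-T_{i,j})$, and let $\hat A(h)$ be the accuracy of $h$ on a noisy sample.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $|\hat A(h)-A_{\tilde D}(h)|\le\eta$ for all $h\in\mathcal H$, and that $\hat h$ maximizes $\hat A$ over $\mathcal H$. Then for every $g\in\mathcal H$,*

$$
1-A_D(\hat h)\le\frac{\Gamma\,(1-A_D(g))+2\eta}{\gamma}.
$$

For training with $h^\star\in\mathcal H$, take $g=h^\star$. The clean error is then at most $2\eta/\gamma$, so it tends to zero whenever empirical accuracies converge uniformly on $\mathcal H$.

For validation, let $\mathcal H$ consist of $N$ models fixed before $n$ i.i.d. noisy examples are drawn. By Hoeffding's inequality (1963), the mean of $n$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $\eta$ with probability at most $2e^{-2n\eta^2}$. A union bound shows that, for $0<\delta<1$, the corollary applies with $\eta=\sqrt{\ln(2N/\delta)/(2n)}$ with probability at least $1-\delta$.

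## 5 Conclusion

Given the feature and its clean label, a prediction matches the noisy label with probability equal to one entry of $T$. Diagonal dominance bounds that entry. Averaging this bound gives both parts of the robustness theorem at once, with the optimal constant.

## Appendix A: Proofs

**Proof (Theorem 1).** Given $(X,Y)$, the label $h(X)$ is fixed, so by Assumption 1 it equals $\tilde Y$ with probability $T_{Y,h(X)}$. By the definition of $\gamma$, we have $T_{i,j}+\gamma\,\mathbf 1(j\ne i)\le T_{i,i}$ for all $i,j$. Hence

$$
A_{\tilde D}(h)+\gamma\,(1-A_D(h))
=\mathbb E\big[T_{Y,h(X)}+\gamma\,\mathbf 1(h(X)\ne Y)\big]
\le\mathbb E[T_{Y,Y}]=1-\varepsilon,
$$

which is (1). For $h=h^\star$ the two integrands agree almost surely, so $A_{\tilde D}(h^\star)=1-\varepsilon$. Since $\gamma>0$, dropping the term $\gamma(1-A_D(h))$ gives (i), and solving for $1-A_D(h)$ gives (ii). ∎

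**Proof (Proposition 1).** For any stochastic matrix $T$, define $\gamma$ by the same formula and choose $a\ne b$ with $T_{a,a}-T_{a,b}=\gamma$. Let $X=Y$ be uniform on $\mathcal Y$, so that Assumption 1 holds. Let $\mathcal H=\{h^\star,h\}$, where $h^\star$ is the identity and $h$ sends $a$ to $b$ and fixes every other label. Then

$$
1-A_D(h)=1/K,\qquad A_{\tilde D}(h^\star)-A_{\tilde D}(h)=\gamma/K.
$$

If $\gamma>0$, this gives equality in the upper bound of (2). If Assumption 2 fails, then $\gamma\le0$, and $h$ is a maximizer that is not globally optimal.

To remove Assumption 1, take any diagonally dominant $T\ne I$ and a uniform $Y$, so that $\varepsilon>0$. Put $X=(Y,\tilde Y)$, and let $\mathcal H$ consist of the two coordinate maps. The first is globally optimal. The second has noisy accuracy $1$ and clean accuracy $1-\varepsilon<1$. ∎

**Proof (Corollary 1).** Since $T_{i,j}+\Gamma\,\mathbf 1(j\ne i)\ge T_{i,i}$, replacing $\gamma$ by $\Gamma$ reverses the inequality in (1). Also,

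$$
A_{\tilde D}(\hat h)\ge\hat A(\hat h)-\eta\ge\hat A(g)-\eta\ge A_{\tilde D}(g)-2\eta.
$$

Applying (1) to $\hat h$ and its reverse to $g$ gives

$$
\gamma\,(1-A_D(\hat h))\le1-\varepsilon-A_{\tilde D}(\hat h)\le1-\varepsilon-A_{\tilde D}(g)+2\eta\le\Gamma\,(1-A_D(g))+2\eta.
$$

Dividing by $\gamma$ completes the proof. ∎
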